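# Minimax Dual Reinforcement Learning

Claude

*Autonomous unpublished manuscript*

## Abstract

Dual dynamic programming approximates a policy's matrix of visit distributions by a combination of $k$ basis matrices. We ask whether a basis that represents this matrix for a single optimal policy is enough to learn an unknown MDP. For value functions, the corresponding assumption leaves an exponentially hard problem. We show that in the dual, the regret over $T$ episodes is $\tilde O(\sqrt{kT})$ plus a lower order term, for any number of states and actions. The leading term matches the lower bound for a $k$-armed bandit up to a logarithmic factor.

## 1 Introduction

The least one can ask of a basis is that it be able to express the solution. In value based reinforcement learning (RL) this is not enough: even if the optimal state-action values lie in the span of known features, finding a good policy can take exponentially many samples [1]. Wang, Lizotte, Bowling and Schuurmans [2], building on [3], proposed a different kind of basis. It approximates the matrix $H$ of discounted state-action visits, a normalized form of the successor representation [4]. They studied the stability of the resulting updates when the model is known. In this paper we ask what their basis is worth when the model is unknown. *If it can express $H$ for one optimal policy, and nothing is promised about any other policy, how hard is it to learn?*

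We find that it is asymptotically about as easy as a bandit problem. Suppose there are $k$ basis matrices, whose rows, averaged over the initial distribution, span $\ell\le k$ dimensions. With horizon $L=1/(1-\gamma)$ and returns normalized to $[0,1]$, we obtain regret

$$O\Big(\sqrt{\ell\,T\log(kLT)}+k\ell^2L^5\log^3(kLT)\Big).$$

The weights may have either sign. The first term is optimal up to its logarithm, and the second cannot be replaced by a polynomial in $\ell$, $L$ and $\log T$ alone. The result concerns samples, and we do not claim that the algorithm is computationally efficient.

The closest earlier guarantees constrain many policies at once. Low occupancy complexity [5] and density features [6] put the true visit distributions of all candidate policies in a common subspace, and coverability [7, 8] bounds them by a common measure. We make no such assumption. Even where coverability applies, its regret bounds multiply the coverage coefficient by the entropy of the hypothesis class under the square root, which here would give $\sqrt{k\ell T}$. Dual approximate linear programming [9] needs only one good visit distribution to be representable, but it is given the transition matrix. Linear mixture models put a basis on the transition matrix itself, and have minimax regret of order $k\sqrt T$ [10]. Our assumption implies a linear mixture when the states are arranged in time layers, and there we gain a factor of $\sqrt k$. In general it implies no mixture of bounded dimension (Section 6).

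## 2 Preliminaries

An MDP has finite sets of states $S$ and actions $A$, with pairs $X=S\times A$. It has an $|X|\times|S|$ transition matrix $P$, rewards $r\in[0,1]^X$, an initial distribution $\nu$ on $X$, and a discount $\gamma\in[1/2,1)$. As in [2], a stationary policy $\pi$ is written as an $|S|\times|X|$ matrix $\Pi$, and

$$H=(1-\gamma)(I-\gamma P\Pi)^{-1},\qquad d^\top=\nu^\top H,\qquad q=Hr,\qquad v=\Pi q,\qquad J(\pi)=\langle d,r\rangle .$$

All values are thus normalized to $[0,1]$, and

$$d^\top=(1-\gamma)\nu^\top+\gamma d^\top P\Pi,\qquad q=(1-\gamma)r+\gamma Pv. \tag{1}$$

A star denotes a policy that is optimal at every state.

The learner knows everything except $P$. In each of $T\ge2$ episodes it runs a policy $\pi_t$ from a pair drawn from $\nu$. Before each transition the episode stops with probability $1-\gamma$. The expected number of transitions out of $x$ is therefore $\gamma Ld(x)$. The *last* transition is $(x,s)$ with probability $\gamma d(x)P(x,s)$, and with probability $1-\gamma$ there is none. The regret is $\mathbb E\sum_t(J_*-J(\pi_t))$.

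We write $\lesssim$ for inequality up to an absolute constant, and $\|f\|_z^2=\langle z,f^2\rangle$. Arithmetic on vectors, including the minimum $\wedge$, is entrywise.

Distributions will be compared by the triangular discrimination $\Delta(p,p')=\sum_i\chi(p_i,p'_i)$, where $\chi(a,b)=(a-b)^2/(a+b)$ and $\chi(0,0)=0$. The function $\chi$ is homogeneous and subadditive, and it lies between $(\sqrt a-\sqrt b)^2$ and twice that number. Hence $\Delta(p,p')\le4\Delta(p,p'')+4\Delta(p',p'')$. We also have $\Delta\le2$ and

$$a+b=\chi(a,b)+\frac{4ab}{a+b}\le\chi(a,b)+4(a\wedge b),\qquad\text{so that}\quad a\le3b+\chi(a,b). \tag{2}$$

By Cauchy–Schwarz,

$$\langle p-p',f\rangle^2\le\Delta(p,p')\,\langle p+p',f^2\rangle. \tag{3}$$

Finally, every nonempty compact subset of a space of dimension at most $k$ has a *spanner*: $k$ of its elements, possibly repeated, that express every element with coefficients in $[-1,1]$ [11].

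## 3 Dual Candidates

The learner is given $|X|\times|X|$ matrices $\Psi_1,\dots,\Psi_k$. Our only structural assumption is

$$H_*\in\mathrm{span}(\Psi_1,\dots,\Psi_k). \tag{4}$$

This includes the representation in [2], where the bases are stochastic matrices and the weights lie in the simplex. Let $\ell=\dim\mathrm{span}(\nu^\top\Psi_1,\dots,\nu^\top\Psi_k)$ and $\iota=\log(kLT)$.

In the primal, one value function is consistent with many environments. In the dual, $H$ determines the environment through $I-\gamma P\Pi=(1-\gamma)H^{-1}$. We therefore call a transition matrix and policy $m=(P_m,\pi_m)$ a *candidate* if its visit matrix $H_m$ lies in the span. The candidates form a compact set. A candidate is *true* if $P_m=P$, and by (4) the pair $*=(P,\pi_*)$ is a true candidate.

Each candidate *predicts* vectors $d_m,q_m,v_m$, computed from $H_m$. When $\pi_m$ is run in the real environment, it produces a visit distribution $\rho_m$. The difficulty is that the predictions $d_m$ lie in an $\ell$-dimensional space, while the data come from the $\rho_m$, which need not. To relate the two, define

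$$e_m(x)=\Delta\big(P_m(x,:),P(x,:)\big),\qquad D_m=\sum_{x,s}\chi\big(d_m(x)P_m(x,s),\,\rho_m(x)P(x,s)\big).$$

A contraction argument shows that transition errors matter only at pairs that are both predicted and visited.

**Lemma 1** $\ \Delta(d_m,\rho_m)\le D_m\le4L\langle d_m\wedge\rho_m,e_m\rangle$.

*Proof:* Let $a,b>0$ and $\alpha=a/(a+b)$. For numbers $p,p'\ge0$, not both zero,

$$\frac{pp'}{\alpha p+(1-\alpha)p'}=(1-\alpha)p+\alpha p'-\frac{\alpha(1-\alpha)(p-p')^2}{\alpha p+(1-\alpha)p'}\ge(1-\alpha)p+\alpha p'-\chi(p,p').$$

Sum this over the entries of two distributions $p,p'$ and use the identity in (2). This gives

$$\sum_s\chi(ap_s,bp'_s)\le a+b-\frac{4ab}{a+b}\big(1-\Delta(p,p')\big)\le\chi(a,b)+4(a\wedge b)\Delta(p,p').$$

The outer inequality also holds if $ab=0$. Applying it at each $x$ yields $D_m\le\Delta(d_m,\rho_m)+4\langle d_m\wedge\rho_m,e_m\rangle$. On the other hand, (1) and subadditivity give $\Delta(d_m,\rho_m)\le\gamma D_m$. The two bounds together prove the claim. ∎

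## 4 Exploration with a dual basis

We first show how to discard every candidate whose predictions are inaccurate. The procedure combines likelihood based elimination [12] with exploration by model disagreement [13], and it does not use the reward.

Start from a compact set $C_1$ of candidates that contains a true one. In episode $t=1,\dots,n$, where $n\le T$, choose $m_t,m_t',m_t''\in C_t$ to attain

$$\mathrm{width}(C_t)=\max_{m,m',m''\in C_t}\sum_xd_m(x)\,\Delta\big(P_{m'}(x,:),P_{m''}(x,:)\big),$$

and run $\pi_{m_t}$. Let $\mathrm{lik}_t(m)$ be the product of $P_m(x,s)$ over the last transitions of episodes $1,\dots,t$. With $\beta=7k\iota$, set

$$C_{t+1}=\{m\in C_t:\ \mathrm{lik}_t(m)\ge e^{-\beta}\max\nolimits_{m'\in C_t}\mathrm{lik}_t(m')\}.$$

We abbreviate $d_t=d_{m_t}$ and $\rho_t=\rho_{m_t}$.

### 4.1 Likelihood elimination

Although $P_m$ is a nonlinear function of the weights, the usual bracketing argument applies with no dependence on $|X|$.

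**Lemma 2** *With probability at least $1-2/T$, no true candidate is eliminated, and $\sum_{\tau\le t}\langle\rho_\tau,e_m\rangle\le12\beta$ for all $t\le n$ and $m\in C_{t+1}$.*

*Proof:* Let $B$ be the sum of a spanner of the matrices $H_m$. Then $H_m\le B$ entrywise, and the rows of $B$ sum to $k$. Put $\omega=1/(2k^3L^3T^2)$. Partition the candidates into at most $\lceil2/\omega\rceil^k\le e^{5k\iota}$ cells, within which the spanner coefficients differ by at most $\omega$.

For $m,m'$ in one cell, write $K=P_m\Pi_m$ and $K'=P_{m'}\Pi_{m'}$. Then

$$\gamma(K-K')=L(I-\gamma K')(H_m-H_{m'})(I-\gamma K).$$

Here $|H_m-H_{m'}|\le\omega B$ and $|I-\gamma K|\le I+\gamma K\le LH_m\le LB$, and likewise for $K'$. So $|K-K'|\le2\omega L^3B^3$. Summing over next actions, the entrywise supremum $U$ of the $P_m$ in a cell has row sums at most $1+T^{-2}$.

For each cell, let $R_t$ be the product of $U(x,s)/P(x,s)$ over the first $t$ episodes' last transitions. Each factor has conditional mean at most $1+T^{-2}$. Let $a_\tau$ be the conditional mean of the square root of the $\tau$th factor. For any $m$ in the cell we have $\sqrt U\le\sqrt{P_m}+\sqrt{U-P_m}$, and hence

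$$a_\tau\le1-\tfrac\gamma4\langle\rho_\tau,e_m\rangle+\tfrac1T\le\exp\big(\tfrac1T-\tfrac18\langle\rho_\tau,e_m\rangle\big).$$

Apply Ville's inequality, at level $Te^{5k\iota}$, to the nonnegative supermartingales $R_t/(1+T^{-2})^t$ and $\sqrt{R_t}/\prod_{\tau\le t}a_\tau$. With probability at least $1-2/T$, for all cells, all $m$ in them and all $t$,

$$R_t\le e^\beta\qquad\text{and}\qquad\sqrt{R_t}\le\exp\Big(\beta-\tfrac18\sum_{\tau\le t}\langle\rho_\tau,e_m\rangle\Big).$$

The first bound shows that true candidates survive. Consequently the cell of any $m\in C_{t+1}$ has $R_t\ge e^{-\beta}$, and the second bound completes the proof. ∎

### 4.2 Coverage

Next we show that the predictions cannot keep pointing to new places. The following lemma is a form of the known bound on online sensitivities (compare [14]), and we include a short proof.

**Lemma 3** *There are a vector $d_0\ge0$ of total mass $\ell$ and numbers $\kappa_t\ge0$ such that $d_t\le\kappa_t(d_0+d_1+\dots+d_t)$ and $\sum_{t\le n}\kappa_t\le\ell\log(1+n)$.*

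*Proof:* Work in the span of $d_1,\dots,d_n$, with a spanner $b_1,\dots,b_\ell$ of these vectors. Let $d_0=\sum_jb_j$, and form the sum of segments $Z_t=\sum_j[-b_j,b_j]+\sum_{1\le\tau\le t}[-d_\tau,d_\tau]$. Let $\kappa_t$ be the least number with $d_t\in\kappa_tZ_t$. This gives the entrywise bound.

By symmetry and convexity, the chords of $Z_t$ parallel to $d_t$ have length at most $2\|d_t\|_2/\kappa_t$. Each is longer by $2\|d_t\|_2$ than the corresponding chord of $Z_{t-1}$. Thus $\mathrm{vol}\,Z_{t-1}\le(1-\kappa_t)\,\mathrm{vol}\,Z_t$. The claim follows because $Z_n\subseteq(1+n)Z_0$. ∎

Lemma 3 concerns predicted visits, whereas Lemma 2 concerns real ones. Simply adding the difference between them would multiply the error we are trying to bound. Related obstacles are handled in [6, 15] by truncating visit distributions one layer at a time. Here Lemma 1 lets us charge the poorly visited pairs to half of the total error.

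**Theorem 1** *Let $\eta=c\,k\ell L^2\iota^2/n$, for a large absolute constant $c$. With probability at least $1-2/T$, every true candidate in $C_1$ survives, and all $m,m'\in C_{n+1}$ satisfy*

$$\langle d_m,e_{m'}\rangle\le\eta,\qquad\Delta(d_m,\rho_m)\le D_m\le4L\eta,\qquad\langle d_m+\rho_m,e_m\rangle\le10L\eta. \tag{5}$$

*Proof:* Assume the event of Lemma 2, and let $f_t=e_{m_t}+e_{m'_t}+e_{m''_t}$. Then $0\le f_t\le6$ and $\sum_{\tau\le t}\langle\rho_\tau,f_t\rangle\le36\beta+6$. Put $F=\sum_t\langle d_t\wedge\rho_t,f_t\rangle$. By Lemma 1, $\sum_t\Delta(d_t,\rho_t)\le4LF$.

Call $x$ *neglected at time $t$* if $\sum_{\tau=1}^td_\tau(x)>(48L+3)\sum_{\tau=1}^t\rho_\tau(x)$. If $t$ is the last such time, subadditivity and (2) give

$$\sum_{\tau=1}^t\chi(d_\tau(x),\rho_\tau(x))\ge\sum_{\tau=1}^t\big(d_\tau(x)-3\rho_\tau(x)\big)\ge48L\sum_{\tau=1}^t\rho_\tau(x).$$

So the terms of $F$ at neglected pairs total at most $6\cdot4LF/(48L)=F/2$. At all other pairs, Lemma 3 gives $d_t\le\kappa_t\big(d_0+(48L+3)\sum_{\tau\le t}\rho_\tau\big)$. Therefore

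$$F/2\le\sum_t\kappa_t\big(6\ell+(48L+3)(36\beta+6)\big)\lesssim k\ell L\iota^2 .$$

By (2), $\mathrm{width}(C_t)\le4\langle d_t,f_t\rangle\le16\langle d_t\wedge\rho_t,f_t\rangle+24\Delta(d_t,\rho_t)$. The widths thus sum to $O(LF)$. They are nonincreasing, so $\mathrm{width}(C_{n+1})\le\eta$. Taking $m''$ to be true gives the first bound in (5). The second follows from Lemma 1, and the third from (2). ∎

This already shows that the problem is tractable. For any reward, revealed even after exploration, choose the survivor that maximizes $\langle d_m,r\rangle$. By (3), its policy is within $\sqrt{8L\eta}$ of the policy of every true candidate in $C_1$. Hence $\tilde O(k\ell L^3/\epsilon^2)$ episodes suffice to compete to accuracy $\epsilon$ with every policy whose visit matrix is representable.

## 5 Learning at the optimal rate

Theorem 1 pays for identifying $k$ parameters and again for covering $\ell$ directions. To remove the first cost from the leading term, we will estimate the candidates' returns directly. The accuracy of their models will be used only to control second order errors.

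### 5.1 Gaps and variances

Let $g_m=v_*-\Pi_mq_*$, which has entries in $[0,1]$. Define the *gap* of a candidate by $G_m=\gamma L\,d_m^\top P_mg_m$. Then $0\le G_m\le L$ and $G_*=0$.

Let $\sigma_m^2(x)$ and $\bar\sigma_m^2(x)$ be the variances of $v_m$ and of $v_*-v_m$ under $P_m(x,:)$. Part (c) below is the familiar total variance bound (see [16]).

**Lemma 4** *Every candidate satisfies*

(a) $\langle d_m,r\rangle-\gamma L\,d_m^\top(P_m-P)v_*=J_*-G_m$;

(b) $J_*-J(\pi_m)\le3G_m+LD_m$;

(c) $L\langle d_m,\sigma_m^2\rangle\le4$;

(d) $\langle d_m,\bar\sigma_m^2\rangle\le16G_m+16L\langle d_m,e_m\rangle$.

*Proof:* By (1), $r=L(q_*-\gamma Pv_*)$ and $\langle d_m,q_*\rangle=(1-\gamma)J_*+\gamma d_m^\top P_m(v_*-g_m)$. These give (a). The same calculation for $(P,\pi_m)$ gives $J_*-J(\pi_m)=\gamma L\rho_m^\top Pg_m$, and (2) then gives (b).

For (c), Jensen's inequality and (1) give $\gamma d_m^\top P_mv_m^2\le\langle d_m,q_m^2\rangle$. Also $\gamma(P_mv_m)^2\ge(q_m-(1-\gamma)r)^2\ge q_m^2-2(1-\gamma)$. Subtracting, $\gamma\langle d_m,\sigma_m^2\rangle\le2(1-\gamma)$.

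For (d), write $f=v_*-v_m$, $d=d_m$ and $\xi^\top=d^\top P_m$. Then

$$f=g_m+\gamma\Pi_m\big((P-P_m)v_*+P_mf\big).$$

By Jensen's inequality and (1), $\|\gamma\Pi_mh\|_\xi\le\sqrt\gamma\|h\|_d$ for every $h$. Hence

$$\|f\|_\xi\le\delta+\sqrt\gamma\|P_mf\|_d,\qquad\text{where }\ \delta=\|g_m\|_\xi+\|(P-P_m)v_*\|_d .$$

Since $\|P_mf\|_d\le\|f\|_\xi$, we get $\|f\|_\xi\le2L\delta$. Therefore $\langle d,\bar\sigma_m^2\rangle=\|f\|_\xi^2-\|P_mf\|_d^2\le2\delta\|f\|_\xi\le4L\delta^2$. Finally, (3) gives $\delta^2\le4G_m/L+4\langle d,e_m\rangle$. ∎

### 5.2 Sampling design

In a linear bandit of dimension $\ell$, estimating all returns from $n$ samples can cost an error of $\ell/\sqrt n$. Here the vectors $d_m$ are probability distributions, and this allows $\sqrt{\ell/n}$ up to a logarithm. The mechanism is Lewis's change of density for subspaces of $L_1$ [17, 18]. We adapt it to the densities that candidates predict, weighted by their predicted variances.

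Fix a compact set $C$ of candidates. Choose $\ell$ of them whose predictions form a spanner of $\{d_m:m\in C\}$, and let $\psi(x)\in\mathbb R^\ell$ list these predictions at $x$. Thus $d_m(x)=c_m^\top\psi(x)$ with $\|c_m\|_\infty\le1$. Pairs with $\psi(x)=0$, and transitions out of them, are ignored below.

Put $u_m=1+L\sigma_m^2$. Then $1\le u_m\le L$, and $\langle d_m,u_m\rangle\le5$ by Lemma 4(c). Consider distributions $\lambda=(\lambda_0+\lambda_1)/2$ on $C$, where $\lambda_0$ is uniform on the spanner and $\lambda_1$ has finite support. Define

$$\mu=\mathbb E_{m\sim\lambda}\Big[\frac{d_m}{u_m}\Big],\qquad\phi(x)=\frac{\psi(x)}{\mu(x)},\qquad M=\frac1\ell I+\sum_x\frac{\psi(x)\psi(x)^\top}{\mu(x)} .$$

Choose $\lambda_1$ to minimize $\det M$. A minimizer exists because the possible $\mu$ form a compact set. Write $|z|_M=(z^\top M^{-1}z)^{1/2}$ and $\Lambda(x)=|\phi(x)|_M^2$. The component $\lambda_0$ ensures

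$$\|\phi(x)\|_1\le W:=2\ell L,\qquad\sqrt{\Lambda(x)}\le V:=\sqrt\ell\,W. \tag{6}$$

**Lemma 5** $\ \langle d_m,\sqrt\Lambda\rangle\le\sqrt{10\ell}\ $ *for every $m\in C$.*

*Proof:* The derivative of $\log\det M$ with respect to $\mu(x)$ is $-\Lambda(x)$. Moving $\lambda_1$ toward the point mass at $m$ cannot decrease the determinant. So

$$\langle d_m/u_m,\Lambda\rangle\le\mathbb E_{m'\sim\lambda_1}\langle d_{m'}/u_{m'},\Lambda\rangle\le2\langle\mu,\Lambda\rangle=2\,\mathrm{tr}\big(M^{-1}(M-I/\ell)\big)\le2\ell .$$

Now use Cauchy–Schwarz and $\langle d_m,u_m\rangle\le5$. ∎

### 5.3 Return elimination

Run $n\le T$ independent episodes. In each one, draw $m\sim\lambda$, follow $\pi_m$, and record

$$y=\sum_{(x,s)}\frac{\phi(x)}{u_m(x)}\big(v_m(s)-(P_mv_m)(x)\big).$$

The sum is over the first $N=\lceil L\iota\rceil$ transitions, or over all of them if there are fewer. Let $\bar y$ be the average record. The *score* of $m'\in C$ is

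$$\hat J(m')=\langle d_{m'},r\rangle+c_{m'}^\top\bar y-\gamma L\,\mathbb E_{m\sim\lambda}\big\langle\alpha_m,(P_{m'}-P_m)v_m\big\rangle,\qquad\alpha_m=\frac{d_{m'}\,d_m}{u_m\,\mu}.$$

As in doubly robust evaluation [19], a model's prediction is corrected by observed residuals. The score is continuous in $m'$, because $c_{m'}^\top\phi=d_{m'}/\mu$. Note that $\mathbb E_\lambda\alpha_m=d_{m'}$ and $\alpha_m\le Wd_m$.

Put $\Xi=k\ell^2L^5\iota^2$, so that $L^2W\eta\lesssim\Xi/n$.

**Lemma 6** *Suppose (5) and $G_m\le\epsilon$ hold throughout $C$. With probability at least $1-2/T$, every $m'\in C$ satisfies*

$$\big|\hat J(m')-(J_*-G_{m'})\big|\lesssim\sqrt{\ell\iota/n}+\Xi/n+\sqrt{\epsilon\,\Xi/n}.$$

*Proof:* By Lemma 4(a), the error is the sum of

$$\begin{aligned}
E_1&=\gamma L\,\mathbb E_\lambda\langle\alpha_m,(P_{m'}-P)(v_*-v_m)\rangle,\\
E_2&=c_{m'}^\top\mathbb Ey-\gamma L\,\mathbb E_\lambda\langle\alpha_m,(P-P_m)v_m\rangle,\\
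E_3&=c_{m'}^\top(\bar y-\mathbb Ey).
\end{aligned}$$

First consider $E_1$. By (2), $P_{m'}+P\le\chi(P_{m'},P)+4\chi(P_m,P)+12P_m$ entrywise. In each row, center $v_*-v_m$ at its mean under $P_m$ and apply (3). This gives

$$\big((P_{m'}-P)(v_*-v_m)\big)^2\le e_{m'}\,(4e_{m'}+16e_m+12\bar\sigma_m^2).$$

By Cauchy–Schwarz, (5) and Lemma 4(d),

$$|E_1|\lesssim L\sqrt{\langle d_{m'},e_{m'}\rangle}\sqrt{W(\epsilon+L\eta)}\lesssim\sqrt{\epsilon\,\Xi/n}+\Xi/n .$$

Next consider $E_2$. The expected number of transitions after the first $N$ is at most $L\gamma^N\le1/T$. So, up to an error of $W/T$,

$$E_2=\gamma L\,\mathbb E_\lambda\Big\langle\rho_m-d_m,\ \frac{d_{m'}}{u_m\mu}(P-P_m)v_m\Big\rangle .$$

By (3), $((P-P_m)v_m)^2\le2e_m$. Applying (3) again, and then (5), gives

$$|E_2|\le W/T+LW\sqrt{4L\eta\cdot20L\eta}\lesssim\Xi/n .$$

For $E_3$, we begin with a fixed $z\in\mathbb R^\ell$. Put $h(x)=z^\top M^{-1}\phi(x)$. Then $|h|\le V|z|_M$ by (6), and $\langle\mu,h^2\rangle\le|z|_M^2$. In particular, $|z^\top M^{-1}y|\le NV|z|_M$.

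Split each residual in $y$ into $v_m(s)-(Pv_m)(x)$ and $((P-P_m)v_m)(x)$. The first parts contribute a martingale to $z^\top M^{-1}y$, whose second moment is at most

$$\begin{aligned}
L\,\mathbb E_\lambda\sum_{x,s}\rho_m(x)P(x,s)\frac{h(x)^2}{u_m(x)^2}\big(v_m(s)-(P_mv_m)(x)\big)^2
&\le3\,\mathbb E_\lambda\Big\langle d_m,\frac{L\sigma_m^2h^2}{u_m^2}\Big\rangle+LV^2|z|_M^2\,\mathbb E_\lambda D_m\\
&\le(3+4L^2V^2\eta)\,|z|_M^2 .
\end{aligned}$$

Here we used (2), then $L\sigma_m^2\le u_m$ and (5). By Cauchy–Schwarz, the contribution of the second parts has second moment at most

$$2NLV^2|z|_M^2\,\mathbb E_\lambda\langle\rho_m,e_m\rangle\le20NL^2V^2\eta\,|z|_M^2.$$

Let $\zeta=M^{-1}(\bar y-\mathbb Ey)$ and $p=(kLT)^{-4}$. Bernstein's inequality now shows that, with probability at least $1-p$,

$$|z^\top\zeta|\le b\,|z|_M,\qquad\text{where }\ b\lesssim\sqrt{\frac{\iota(1+NL^2V^2\eta)}n}+\frac{NV\iota}n\lesssim\sqrt{\frac\iota n}+\frac\Xi{\sqrt\ell\,n}. \tag{7}$$

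The number $b$ does not depend on $z$.

It remains to treat all $m'$ at once, without a union bound over candidates or pairs. The definition of $M$ gives $Mc_{m'}=c_{m'}/\ell+\sum_xd_{m'}(x)\phi(x)$, and hence

$$E_3=\frac1\ell c_{m'}^\top\zeta+\sum_xd_{m'}(x)\,\phi(x)^\top\zeta. \tag{8}$$

With probability at least $1-1/T$, (7) holds for all $\ell$ coordinate vectors. These have $|z|_M\le\sqrt\ell$, so the first term of (8) is then at most $\sqrt\ell\,b$ in absolute value.

Call $x$ *exceptional* if (7) fails for $z=\phi(x)$. By Lemma 5, the other pairs contribute at most $\sqrt{10\ell}\,b$. Since $\sum_x\|\psi(x)\|_1=\ell$, Markov's inequality shows that, with probability at least $1-1/T$, the sum of $\|\psi(x)\|_1$ over exceptional pairs is at most $\ell pT$. We always have $d_{m'}(x)\le\|\psi(x)\|_1$ and $|\phi(x)^\top\zeta|\le2NV^2$. So the exceptional pairs contribute at most $2NV^2\ell pT\lesssim\iota/T$.

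Neither event depends on $m'$, and on both we have $|E_3|\lesssim\sqrt{\ell\iota/n}+\Xi/n$. ∎

The full algorithm alternates the two kinds of elimination. For a large absolute constant $c_1$, let

$$\epsilon_j=c_1\big(\sqrt{\ell\iota/2^j}+\Xi/2^j\big).$$

Start with all candidates. In phase $j=1,2,\dots$, with $n=2^j$:

1. Run the procedure of Section 4 for $n$ episodes on the current candidates.
2. Form the design on the survivors, and score them using $n$ more episodes.
3. Keep those whose score is within $\epsilon_j/2$ of the best.

Stop after $T$ episodes in total. The set of candidates stays compact and nonempty throughout.

**Theorem 2** *Under assumption (4), the regret of this algorithm is $O\big(\sqrt{\ell T\iota}+k\ell^2L^5\iota^3\big)$.*

*Proof:* Suppose the events of Theorem 1 and Lemma 6 hold in each completed phase. We claim that after phase $j$ the candidate $*$ remains, and that every remaining $m$ has $G_m\le\epsilon_j$. This holds for $j=0$, since $\epsilon_0\ge L$.

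For the inductive step, apply Lemma 6 with $\epsilon=\epsilon_{j-1}\le2\epsilon_j$. Every score is within $O(\epsilon_j/\sqrt{c_1})$ of its target $J_*-G_m$, and hence within $\epsilon_j/4$ if $c_1$ is large. The candidate $*$ has the largest target, so it is kept. Any kept candidate has a target of at least $J_*-\epsilon_j$. This proves the claim.

By Lemma 4(b) and (5), every policy played in phase $j\ge2$ loses $O(\epsilon_{j-1})$, and the same is trivially true for $j=1$. Phase $j$ has at most $2^{j+1}$ episodes, and it begins only if $2^j\le2T$. Summing over the phases gives $O(\sqrt{\ell T\iota}+\Xi\iota)$.

Finally, there are $O(\iota)$ phases, and each is the first to fail with probability at most $4/T$. Failures therefore add $O(\iota)$ to the expected regret. ∎

The two parameters of the basis play different roles. The dimension $\ell$ of its predictions from $\nu$ sets the rate. The number of matrices $k$, apart from a logarithm, affects only how soon that rate is reached.

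## 6 Lower Bounds and Examples

We examine Theorem 2 on three families of MDPs. The first two show that both of its terms are needed. The third separates assumption (4) from linear mixture models.

**The Bandit Problem.** The leading term is already forced by the convex bases of [2].

**Proposition 1** *For all $T\ge k\ge2$ and $\gamma\in[1/2,1)$, there are $k$ stochastic basis matrices, with $\ell=k$, such that every learner has regret $\Omega(\sqrt{kT})$ on some MDP whose $H_*$ is one of them.*

*Proof:* The initial pair leads to a state with $k$ actions. In the $i$th MDP, action $a$ leads to an absorbing state of reward one with probability $\frac12+\delta\mathbf 1[a=i]$, and otherwise to an absorbing state of reward zero. All other rewards are zero. Let $\Psi_i$ be an optimal visit matrix of this MDP.

An episode reveals at most one pull of a Bernoulli bandit, and choosing a wrong action loses $\gamma^2\delta\ge\delta/4$. For $\delta$ a small constant times $\sqrt{k/T}$, every bandit algorithm makes $\Omega(T)$ wrong pulls in expectation for some $i$ [20]. ∎

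**The Combination Lock Problem.** In [2], the matrix $H$ is preferred to the single distribution $d$ because it supports policy improvement. It is also needed for efficient learning. The following adapts the known rich observation lock (see [21]).

**Proposition 2** *For every integer $L\ge7$ there is a basis with $\ell\le2L+3$ such that, for $T\le2^{L-6}$, every learner has regret at least $T/32$ on some MDP satisfying (4).*

*Proof:* Take two actions, a code in $\{0,1\}^L$, and $L$ layers of $2n$ states. A hidden bijection identifies each layer with $\{\text{good},\text{bad}\}\times\{1,\dots,n\}$. The initial pair leads to a uniform state of the first layer. At a good state, the code's action for that layer leads to a uniform good state of the next layer. Every other move leads to a uniform bad state. After the last layer come absorbing good and bad states, and only the good one has a reward, equal to one.

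Following the code is optimal, with $J_*=\gamma^{L+1}/2\ge1/16$, and it visits each layer uniformly. So $d_*$ lies in the span of three point masses and the $2L$ distributions that pair a uniform layer with one action. Let the basis consist of the matrices $H_*$ for all codes and bijections.

Choose the code and the bijections at random. Draw in advance the index in $\{1,\dots,n\}$ for each episode and layer. With probability at least $1-LT^2/n$, no index repeats within a layer. Given this, each observed layer state is a uniformly chosen new state, whether it is good or bad. Until the learner plays the whole code, it therefore learns only that its guesses were wrong. It ever plays the code with probability at most $T2^{-L}+LT^2/n$, which is below $1/32$ for large $n$. Since $J(\pi_t)$ is the probability that episode $t$ ends in the rewarding state, the claim follows. ∎

**The Self-Loop Problem.** Let $\gamma=1/2$ and $\theta\in[0,1]$, with a single action. A start state $0$ moves to state $j\in\{1,\dots,n\}$ with probability $1/(n+\theta j)$. State $j$ returns to itself with probability $2\theta j/(n+\theta j)$. All remaining probability goes to an absorbing state. Then

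$$H(0,0)=\frac12,\qquad H(0,j)=\frac1{4n},\qquad H(j,j)=\frac{n+\theta j}{2n}.$$

The other entries are zero or are fixed by row normalization. So $H$ is affine in $\theta$, and two bases represent the whole family. However, the functions $\theta\mapsto1/(n+\theta j)$ have distinct poles and are linearly independent. An exact linear model of even the first transition needs at least $n$ components.

## 7 Conclusion

We studied the learning problem for the visit matrix bases of dual dynamic programming. A small basis for the optimal values $H_*r$ leaves an exponentially hard problem [1], and so does a small basis for the optimal visit distribution $\nu^\top H_*$. We showed that a small basis for $H_*$ itself makes learning tractable, with a leading regret term that matches a bandit's up to a logarithmic factor.

The analysis assumes known rewards and exact representability, and the exponents in the lower order term are unlikely to be tight. The algorithm searches a nonconvex set of candidates, and we do not know whether the same guarantee can be achieved in polynomial time.
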